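\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\st}{\quad\textrm{s.t.}\quad}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\meas}{\operatorname{meas}}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{defn}[prop]{Definition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}

\begin{document}
\title{Finite Termination of an Exact Penalty Approach for $\ell_0$-Sparse Optimization: A Sharp Smoothness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\small\textbf{Abstract.}
The penalty approach of Kanzow and Wei{\ss} for constrained $\ell_0$-sparse optimization increases a parameter until a complementarity condition holds. We ask whether this happens after finitely many updates if each subproblem returns an arbitrary local minimum. For quadratic auxiliary functions, the answer depends on the smoothness of the data relative to the number $n$ of variables. Under the sparse Mangasarian--Fromovitz condition, and for equality and inequality constraints, data of class $C^{2n-2}$ guarantee that all bounded runs terminate for almost every initial penalty parameter. For data of class $C^{2n-3}$, infeasible local minima can exist for every large parameter. For data of class $C^k$, $k\ge 2n-2$, the parameters in $[A,2A]$ that admit such minima in a given compact set have measure $O(A^{(2n-4)/k})$, and this exponent is optimal for $n\ge3$. One more derivative suffices for constraints $g(x)\in X$ with any closed semialgebraic set $X$. For Huber-type auxiliary functions, only countably many large parameters are exceptional.

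\medskip
\noindent\textbf{Keywords.} Sparse optimization; exact penalty function; finite termination; minimax concave penalty; Morse--Sard theorem

\medskip
\noindent\textbf{Mathematics Subject Classification.} 90C26, 90C30, 90C31, 58K05
\par}

\section{Introduction}

Let $f\colon\RR^n\to\RR$ and $g\colon\RR^n\to\RR^m$ be continuously differentiable, let $X\subseteq\RR^m$ be closed, and let $\rho>0$. Our subject is the problem
\begin{equation}\tag{SPO}\label{SPO}
 \min_x\ f(x)+\rho\norm{x}_0 \st g(x)\in X,
\end{equation}
in which $\norm{x}_0$ counts the nonzero entries of $x$. Building on the complementarity formulation from \cite{Feng}, Kanzow and Wei{\ss} \cite{KW23,KW25} treat \eqref{SPO} through the subproblems
\begin{equation}\tag{Pen($\alpha$)}\label{Pen}
 \min_{x,y}\ f(x)+\sum_{i=1}^n p_i(y_i)+\alpha|x|^Ty \st g(x)\in X,\ y\ge0.
\end{equation}
Each auxiliary function $p_i$ is convex and $C^1$, has a unique minimizer $s_i>0$, and satisfies $p_i(0)-p_i(s_i)=\rho$. Their examples are two quadratics and a function of Huber type. If a local minimum $(x,y)$ of \ref{Pen} satisfies $|x|^Ty=0$, then $x$ is a local minimum of \eqref{SPO}, see \cite[Lem.~2.9, Thm.~2.11]{KW25}. We call all other local minima of \ref{Pen} \emph{spurious}.

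The penalty method raises $\alpha$ until complementarity is reached. Since the subproblems are nonconvex, one does not control which local minimum is found. This leads to the question: \emph{can spurious minima keep the method running forever?}

The available exactness results fall into three groups, concerning (a) global minima, (b) a neighborhood of a given solution, and (c) all local minima of problems with simple constraints. Group (a) includes \cite{LeThi,LiuBiPan}. Group (b) includes \cite{HuRalph,RalphWright} for complementarity constraints, \cite{Pan} for cardinality constraints, and the result closest to our question, \cite[Thm.~3.7]{KW25}. Under a constraint qualification called SP-GMFCQ, that theorem excludes infeasible stationary points of \ref{Pen}, for large $\alpha$, near a stationary point of the complementarity formulation. However, spurious minima accumulate at points where some pair $(x_i,y_i)$ vanishes, and such points are never stationary for that formulation. Group (c) contains the exact continuous relaxations of unconstrained and box-constrained problems \cite{BianChen,Essafri,Soubies}. These rely on varying one coordinate of $x$ at a time, which is not possible at a corner of a general feasible set.

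We answer the question under SP-GMFCQ. For quadratic $p_i$, equality and inequality constraints, and $n\ge2$, the answer is the following.
\begin{itemize}
\item If $f,g\in C^{2n-2}$, then all bounded runs terminate for almost every initial penalty parameter (Theorem~\ref{thm:main} and Corollary~\ref{cor:term}).
\item There is a problem with linear $f$ and two inequality constraints of class $C^{2n-3}$ that has spurious minima, in a fixed compact set, for every large $\alpha$. Even for $C^\infty$ data, ``almost every'' cannot be replaced by ``every'' (Theorem~\ref{thm:sharp}).
\end{itemize}
We also find the optimal exponent for the measure of the exceptional parameters, and we treat semialgebraic sets $X$ and Huber-type functions $p_i$. For quadratic $p_i$, elimination of $y$ gives the minimax concave penalty (MCP) of \cite{Zhang}, so the results apply to constrained MCP problems as well.

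The two statements resemble the Morse--Sard theorem and Whitney's counterexample \cite{Whitney}. The usual genericity results in optimization, such as \cite{BHP,Spingarn}, perturb the problem in order to remove degenerate points. Here the problem is fixed, and spurious minima can persist on intervals of parameters, so the exceptional set need not be a null set. We borrow Yomdin's idea \cite{Yomdin} of estimating near-critical values through Taylor polynomials and semialgebraic geometry. The additional ingredient is that the optimal value at a spurious minimum is strongly concave in $\alpha$. We sort the spurious minima by the first length scale at which the Taylor models detect this concavity.

Section~\ref{sec:back} collects the tools and first properties of spurious minima. Section~\ref{sec:model} proves the central estimate for a model problem, and Section~\ref{sec:main} applies it to \ref{Pen}. The counterexamples are built in Section~\ref{sec:ex}, and Section~\ref{sec:final} lists what remains open.

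Notation: We put $S:=g^{-1}(X)$ and $I_0(x):=\{i: x_i=0\}$. The vector $|x|$ has entries $|x_i|$, and $x_J$ is the subvector indexed by $J$. We write $e$ for a vector of ones, $e_i$ for a unit vector, and $\meas$ for the outer Lebesgue measure on $\RR$. The symbols $\partial$ and $N_X$ stand for the limiting subdifferential and normal cone \cite{RW}, and $\delta_X$ is the indicator function of $X$.

\section{Mathematical Background}\label{sec:back}

\subsection{Semialgebraic Geometry}

A family of sets or functions depending on finitely many real parameters is \emph{semialgebraic} if it is so jointly in the variables and the parameters. We use three known facts.

\begin{itemize}
\item[(S.1)] \emph{Selection and cell decomposition} \cite{vdD}. A semialgebraic family of nonempty sets has a semialgebraic selection. In a semialgebraic family of functions of one variable, each domain is the union of a uniformly bounded number of points and open intervals, on each of which the function is $C^2$, monotone, and convex or concave. In a semialgebraic family of subsets of $\RR^2$, each member is the union of a uniformly bounded number of cells. A cell is the graph of a continuous function, or the open band between two such functions (possibly $\pm\infty$), over a point or an open interval. These functions again form semialgebraic families.

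\item[(S.2)] \emph{Chain rule} \cite[Prop.~4, Cor.~9]{BDLS}. Let $\theta$ be lower semicontinuous (lsc) and semialgebraic. Then the graph of $\partial\theta$ is semialgebraic. Moreover, $\operatorname{dom}\theta$ has a finite semialgebraic stratification such that every subgradient projects onto the gradient of $\theta$ along the stratum. Hence every semialgebraic curve $z(\cdot)$ in $\operatorname{dom}\theta$ satisfies, for all but finitely many $v$,
\[
 (\theta\circ z)'(v)=\lambda^Tz'(v)\quad\text{for all }\lambda\in\partial\theta(z(v)).
\]

\item[(S.3)] \emph{Quasi-convex decomposition} \cite{KP}. There is a constant $C_m$, depending only on $m$, with the following property. Every semialgebraic subset of $\RR^m$ is a finite union of semialgebraic sets, in each of which any two points $z,z'$ are joined by a semialgebraic path of length at most $C_m\norm{z-z'}$.
\end{itemize}

We also need an elementary bound on sublevel sets.

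\begin{lem}\label{lem:sub}
Let $\delta,\varepsilon>0$, and let $h(\alpha)+\frac\delta2\alpha^2$ be concave on an interval. Then $\meas\{\alpha:|h(\alpha)|\le\varepsilon\}\le4\sqrt{\varepsilon/\delta}$.
\end{lem}

\begin{proof}
If the measure exceeds $2\ell$, the set contains points $\alpha_1<\alpha_2<\alpha_3$ with gaps at least $\ell$. At $\alpha_2$, the function $h$ exceeds its chord over $[\alpha_1,\alpha_3]$ by at least $\delta\ell^2/2$ and by at most $2\varepsilon$. Thus $\ell\le2\sqrt{\varepsilon/\delta}$.
\end{proof}

\subsection{Spurious Minima}

The condition \emph{SP-GMFCQ} from \cite[Def.~3.4]{KW25} holds at $x\in S$ if
\[
 \lambda\in N_X(g(x)),\quad [g'(x)^T\lambda]_i=0\ \text{ for all } i\notin I_0(x)\qquad\Longrightarrow\qquad\lambda=0.
\]
Throughout, $K\subseteq S$ is a compact set at each point of which SP-GMFCQ holds.

\begin{defn}
The \emph{exceptional set} $E(K)$ consists of all $\alpha>0$ for which \ref{Pen} has a local minimum $(x,y)$ with $x\in K$ and $|x|^Ty>0$.
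\end{defn}

The next lemma uses the same normalization argument as \cite[Thm.~3.7]{KW25}.

\begin{lem}\label{lem:mult}
There is an $M\ge1$ such that, for $\alpha\ge M$, every local minimum $(x,y)$ of \ref{Pen} with $x\in K$ admits a multiplier $\lambda\in N_X(g(x))$ with $\norm\lambda\le M$ and
\begin{equation}\label{eq:stat}
 [\nabla f(x)+g'(x)^T\lambda]_i+\alpha y_i\operatorname{sign}(x_i)=0\quad\text{for all } i\notin I_0(x).
\end{equation}
Furthermore, $\alpha y_i\le M$ for all $i\notin I_0(x)$.
\end{lem}

\begin{proof}
SP-GMFCQ implies $N_S(x)\subseteq g'(x)^TN_X(g(x))$ by \cite[Thm.~6.14]{RW}, so a multiplier satisfying \eqref{eq:stat} exists. Suppose that there are local minima $(x^j,y^j)$ with $\alpha_j\to\infty$, $x^j\to x^*\in K$ and $\norm{\lambda^j}\to\infty$. If $y^j_i>0$, stationarity in $y_i$ gives $\alpha_j|x_i^j|=-p_i'(y_i^j)\le-p_i'(0)$. For $i\notin I_0(x^*)$ and large $j$, we therefore have $y_i^j=0$. Dividing \eqref{eq:stat} by $\norm{\lambda^j}$ and passing to a subsequential limit, we obtain a unit vector that violates SP-GMFCQ at $x^*$. Hence the multipliers are bounded for large $\alpha$, and \eqref{eq:stat} then bounds $\alpha y_i$.
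\end{proof}

By the \emph{quadratic case}, we mean that $p_i(t)=\rho(1-t/s)^2+\text{const}$ for all $i$, with some $s>0$. This covers \cite[Ex.~2.8 (a), (b)]{KW25}. Dividing the objective by $2\rho$ and $y$ by $s$ changes $\alpha$ only by a constant factor, so we assume in this case that $p_i(t)=\frac12(1-t)^2$. For fixed $x$, the unique optimal $y$ is given by $y_i=(1-\alpha|x_i|)_+$ and depends continuously on $x$. Thus the local minima of \ref{Pen} correspond to those of
\[
 \Phi_\alpha(x):=f(x)-\tfrac12\sum_{i=1}^n(1-\alpha|x_i|)_+^2
\]
on $S$, cf.\ the elimination in \cite{LiuBiPan}. A local minimum is spurious precisely if $0<\alpha|x_i|<1$ for some $i$.

The restriction to local minima is necessary. For $f(x)=\frac12(x-1)^2$ and $S=\RR$, the point $x=y=1/(1+\alpha)$ is stationary for \ref{Pen} and violates complementarity for every $\alpha>0$.

\section{A Measure Estimate for a Model Problem}\label{sec:model}

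Let $\theta\colon\RR^{m'}\to\RR\cup\{\infty\}$ be lsc and semialgebraic, let $G\colon\RR^N\to\RR^{m'}$ be of class $C^k$ with compact support, where $k\ge2$, and let $\emptyset\ne J\subseteq\{1,\dots,N\}$. We consider
\[
 \Psi_\alpha(u):=\theta(G(u))-\tfrac12\norm{e-\alpha u_J}^2 .
\]
Fix $M\ge1$ and a set $\mathcal P$ of pairs $(\alpha,u)$, $\alpha>0$, each satisfying:
\begin{itemize}
\item[(M.1)] $\norm u\le M$, and $u$ is a local minimum of $\Psi_\alpha$ with finite value;
\item[(M.2)] $u_i>0$ and $0<1-\alpha u_i\le M/\alpha$ for all $i\in J$;
\item[(M.3)] $G'(u)^T\lambda+\alpha\sum_{i\in J}(1-\alpha u_i)e_i=0$ for some $\lambda\in\partial\theta(G(u))$ with $\norm\lambda\le M$.
\end{itemize}
We distinguish two situations, each with its own dimension $D\ge1$.
\begin{itemize}
\item \emph{Graph case.} On the set of all $u$ occurring in $\mathcal P$, one coordinate $u_l$ with $l\notin J$ is a Lipschitz function of the others. We put $D:=N-1$ and assume $k>2D$.
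\item \emph{Minimax case.} We have $\theta(z)=\max_jz_j$, and $G_1(u)=\dots=G_{m'}(u)$ for all $(\alpha,u)\in\mathcal P$. We put $D:=N$ and assume $k\ge2D$.
\end{itemize}
In this section, $A$ is sufficiently large, $\mathcal P_A$ is the set of pairs in $\mathcal P$ with $\alpha\in[A,2A]$, and $Y$ is the set of their $u$-components. Constants denoted by $C$ may depend on $\theta,G,k,M$ and the Lipschitz constant above, but not on $A$ or on any cube. Cubes are half-open and axis-parallel. An \emph{arc} is a continuous real function on a subinterval of $[A,2A]$, which may be a single point.

\subsection{Approximation of the Critical Values}

\begin{lem}\label{lem:arcs}
Let $Q$ be a cube of side $r\le1$, and let $c\in\RR$. There is a family of at most $C$ arcs, with $C$ independent of $c$, such that:
\begin{itemize}
\item[(i)] for each $(\alpha,u)\in\mathcal P_A$ with $u\in Q$, some arc $w$ of the family satisfies $|w(\alpha)-\Psi_\alpha(u)|\le Cr^k$;
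\item[(ii)] an arc with domain $I$ has oscillation at most $C(A^{-2}\meas I+r^k)$;
\item[(iii)] for each arc, $w(\alpha)+\frac c2\alpha^2$ is convex or concave.
\end{itemize}
\end{lem}

\begin{proof}
Let $P$ be the Taylor polynomial of $G$ of degree $k-1$ at the center of $Q$. Then $\norm{G-P}\le Cr^k$ and $\norm{G'-P'}\le Cr^{k-1}$ on $Q$. Define
\[
 L(\alpha,u,z,\lambda):=\theta(z)+\lambda^T(P(u)-z)-\tfrac12\norm{e-\alpha u_J}^2 .
\]
Let $\Sigma$ be the set of all $(\alpha,u,z,\lambda)$ with $\alpha\in[A,2A]$, $u\in Q$, $\lambda\in\partial\theta(z)$, $\norm\lambda\le M$ and
\begin{equation}\label{eq:Sigma}
 |\partial_\alpha L|\le C_1A^{-2},\qquad\norm{\nabla_uL}\le C_1r^{k-1},\qquad\norm{\nabla_\lambda L}\le C_1r^k .
\end{equation}
Given a pair as in (i), take $z=G(u)$ and $\lambda$ from (M.3). By (M.2), we have $0<\partial_\alpha L=\sum_{i\in J}u_i(1-\alpha u_i)\le NMA^{-2}$. For a suitable constant $C_1$, this point therefore lies in $\Sigma$, and it satisfies $|L-\Psi_\alpha(u)|\le Cr^k$.

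For an interval $I$, let $W_I$ be the set of values of $L$ on $\Sigma\cap\{\alpha\in I\}$. We claim that
\begin{equation}\label{eq:values}
 \meas W_I\le C(A^{-2}\meas I+r^k).
\end{equation}
All objects involved form semialgebraic families with parameters $A,Q,I,c$ and the coefficients of $P$. By (S.1), we can select for each $v\in W_I$ a point $(\alpha,u,z,\lambda)(v)\in\Sigma$ with $\alpha(v)\in I$ and $L=v$. Up to finitely many points, $W_I$ consists of at most $C$ intervals on which all components of this selection are $C^1$ and monotone. Differentiating the identity $L=v$ yields, with finitely many exceptions,
\[
 1=\partial_\alpha L\,\alpha'+\nabla_uL^Tu'+\nabla_\lambda L^T\lambda',
\]
because the remaining term $(\theta\circ z)'-\lambda^Tz'$ vanishes by (S.2). On each interval, the total variations of $\alpha$, $u_i$ and $\lambda_j$ are at most $\meas I$, $r$ and $2M$, respectively. Integration and \eqref{eq:Sigma} give \eqref{eq:values}.

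Now decompose the image of $\Sigma$ under $(\alpha,L)$ into at most $C$ cells. By \eqref{eq:values} with $I$ a point, each band has vertical width at most $Cr^k$. As arcs, take the graphs among the cells and the midlines of the bands. Then (i) holds. An arc with domain $I$ maps $I$ onto an interval contained in $W_I$, which gives (ii), also after any subdivision. A subdivision according to (S.1) gives (iii).
\end{proof}

\subsection{Full Cubes}

By equivalence of norms and scaling, there is a constant $C_2=C_2(N,k)$ such that $r\sup_Q\norm{\nabla P}\le C_2\sup_Q|P|$ for all polynomials $P$ of degree at most $k$ and all cubes $Q$ of side $r$. Fix an integer $b\ge\max\{2,2C_2\sqrt N\}$. The \emph{children} of $Q$ are its $b^N$ subcubes of side $r/b$. We call $Q$ \emph{full} if all its children meet $Y$. In a full cube, every point is within $\sqrt Nr/b$ of $Y\cap Q$, and consequently
\begin{equation}\label{eq:norming}
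 \sup_Q|P|\le2\sup_{Y\cap Q}|P| .
\end{equation}
The following lemma is the reason why $k=2D$ is admissible in the minimax case.

\begin{lem}\label{lem:full}
In the minimax case, the following statements hold.
\begin{itemize}
\item[(i)] For each full cube $Q$ of side $r\le1$, there is a single arc $w$ on $[A,2A]$ that satisfies Lemma~\ref{lem:arcs} (i) and for which $w(\alpha)+CA^{-3}\alpha^2$ is convex.
\item[(ii)] No point of $Y$ lies in arbitrarily small full cubes.
\end{itemize}
\end{lem}

\begin{proof}
Let $Q$ be full. Let $h\in C^l$, $1\le l\le k$, have derivatives of order $l$ bounded by $C$. Applying \eqref{eq:norming} to its Taylor polynomial of degree $l-1$, we find that
\begin{equation}\label{eq:spread}
 |h|\le Cr^l\ \text{on } Y\cap Q\quad\Longrightarrow\quad|h|+r\norm{\nabla h}\le C'r^l\ \text{on } Q .
\end{equation}
The functions $G_j-G_1$ vanish on $Y$. Hence
\begin{equation}\label{eq:grad}
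 \norm{\nabla G_j-\nabla G_1}\le Cr^{k-1}\quad\text{on } Q .
\end{equation}

(i): The multiplier in (M.3) lies in the unit simplex. For $i\notin J$, it thus follows from (M.3) and \eqref{eq:grad} that $|\partial_iG_1|\le Cr^{k-1}$ on $Y\cap Q$. By \eqref{eq:spread}, such a bound holds on all of $Q$. Let $\omega(u_J)$ arise from $G_1$ by freezing the variables outside $J$ at the center of $Q$. Then $|G_1-\omega|\le Cr^k$ on $Q$, and \eqref{eq:spread} gives $\norm{\nabla(G_1-\omega)}\le Cr^{k-1}$ there. Put
\[
 R_\alpha(v):=\omega(v)-\tfrac12\norm{e-\alpha v}^2,\qquad w(\alpha):=\max_{v\in\RR^J}R_\alpha(v).
\]
For $(\alpha,u)\in\mathcal P_A$ with $u\in Q$, the preceding bounds and (M.3) show that
\[
 |R_\alpha(u_J)-\Psi_\alpha(u)|\le Cr^k,\qquad\norm{\nabla R_\alpha(u_J)}\le Cr^{k-1}.
\]
For large $A$, the function $R_\alpha$ is strongly concave with modulus at least one. Therefore $0\le w(\alpha)-R_\alpha(u_J)\le Cr^{2k-2}\le Cr^k$, which proves the approximation property. Next, write
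\[
 w(\alpha)=\max_\xi\big\{\omega(\xi/\alpha)-\tfrac12\norm{e-\xi}^2\big\}.
\]
Since $\omega$ is bounded, $\xi$ may be restricted to a fixed ball. For each such $\xi$, the second derivative of $\alpha\mapsto\omega(\xi/\alpha)$ is $O(A^{-3})$. Thus $w(\alpha)+CA^{-3}\alpha^2$ is a maximum of convex functions.

(ii): Let $(\alpha,u)\in\mathcal P_A$, and suppose that $u$ lies in arbitrarily small full cubes. By \eqref{eq:grad}, all $G_j$ have the same gradient at $u$, in addition to the same value. For $i\in J$ and $t\neq0$, we get
\[
 \Psi_\alpha(u+te_i)+\Psi_\alpha(u-te_i)-2\Psi_\alpha(u)\le(C-\alpha^2)t^2<0,
\]
contrary to (M.1).
\end{proof}

\subsection{The Covering Argument}

\begin{prop}\label{prop:model}
In both cases, the set of all $\alpha$ occurring in $\mathcal P_A$ has measure at most $CA^{2(D-1)/k}$.
\end{prop}

\begin{proof}
We proceed in four steps.

\emph{Step 1: A tree of cubes.} Put $r_0:=A^{-2/k}\in[1/A,1]$. Partition $\RR^N$ into cubes of side $r_0$, called \emph{roots}, and subdivide them repeatedly into children. We keep only the cubes that meet $Y$, and we write $r_Q$ for the side of $Q$. The set $Y$ is bounded, and it lies in a slab $0<u_i<1/A$ with $i\in J$. In the graph case, each column of equal cubes in direction $e_l$ contains at most $C$ cubes that meet $Y$. In both cases, the number of roots is therefore at most
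\begin{equation}\label{eq:roots}
 Cr_0^{-(D-1)}=CA^{2(D-1)/k}.
\end{equation}
In the graph case, we \emph{mark} all cubes. In the minimax case, we mark those that are not full. Let $\nu(Q)$ be the number of marked cubes containing $Q$, including $Q$ itself if it is marked. We claim that each root $Q_0$ satisfies
\begin{equation}\label{eq:pack}
 \sum_{Q\subseteq Q_0\text{ marked}}(\nu(Q)+2)\,r_Q^{k/2}\le Cr_0^{k/2}=C/A .
\end{equation}
In the graph case, generation $j$ consists of at most $Cb^{jD}$ cubes, and $\sum_j(j+3)b^{j(D-k/2)}$ converges. In the minimax case, the marked cubes with $\nu=j$ are pairwise disjoint, and each has a child that misses $Y$. The marked cubes with $\nu=j+1$ lie in the other children. By induction, the marked cubes in $Q_0$ with $\nu=j$ have total volume at most $(1-b^{-N})^{j-1}r_0^N$. Since $r_Q^{k/2}\le r_0^{k/2-N}r_Q^N$, the claim follows.

\emph{Step 2: Mild and steep arcs.} Put
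\[
 \kappa:=\frac1{9A^2},\qquad c_Q:=\kappa\Big(1-\frac1{\nu(Q)+2}\Big)\in[\kappa/2,\kappa).
\]
To a marked cube $Q$, attach the arcs from Lemma~\ref{lem:arcs} with $c=c_Q$. To an unmarked cube, attach the arc from Lemma~\ref{lem:full}. Let $C_*r_Q^k$ bound the approximation error in both lemmas. An arc $w$ of $Q$ is \emph{mild} if $w(\alpha)+\frac12c_Q\alpha^2$ is convex, and \emph{steep} otherwise. For large $A$, the arc of an unmarked cube is mild. Hence steep arcs belong to marked cubes, and for them $w(\alpha)+\frac12c_Q\alpha^2$ is concave.

For $(\alpha,u)\in\mathcal P_A$, let $Q_0\supset Q_1\supset\cdots$ be the cubes containing $u$. Choose arcs $w_j$ of $Q_j$ with
\begin{equation}\label{eq:chain}
 |w_j(\alpha)-\Psi_\alpha(u)|\le C_*r_{Q_j}^k .
\end{equation}

\emph{Step 3: Outside a null set of parameters, some $w_j$ is steep.} Consider the countably many closed balls $B$ with rational center and radius that meet $\operatorname{dom}(\theta\circ G)$ and on which $\norm{u_J}^2\ge\kappa$. For each of them, put
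\[
 V_B(\alpha):=\min_{u\in B}\Psi_\alpha(u).
\]
Since $\partial_\alpha^2\Psi_\alpha(u)=-\norm{u_J}^2$, the function $V_B(\alpha)+\frac\kappa2\alpha^2$ is finite and concave. For a marked cube $Q$, let $U_{B,Q}$ be the set of $\alpha$ at which some mild arc of $Q$ differs from $V_B$ by at most $C_*r_Q^k$. Lemma~\ref{lem:sub} with $\delta=\kappa-c_Q$ gives
\[
 \meas U_{B,Q}\le CA(\nu(Q)+2)\,r_Q^{k/2}.
\]
For fixed $B$, these bounds are summable over $Q$ by \eqref{eq:pack}. By the Borel--Cantelli lemma, there is a null set $\mathcal N$ such that each $\alpha\notin\mathcal N$ belongs, for each $B$, to only finitely many $U_{B,Q}$.

Let $(\alpha,u)\in\mathcal P_A$ with $\alpha\notin\mathcal N$. For $A\ge4M$, condition (M.2) implies $u_i>1/(3A)$ for $i\in J$. By (M.1), we therefore have $\Psi_\alpha(u)=V_B(\alpha)$ for one of our balls. For large $j$, the cube $Q_j$ is marked, where we use Lemma~\ref{lem:full} (ii) in the minimax case, and $\alpha\notin U_{B,Q_j}$. In view of \eqref{eq:chain}, the arc $w_j$ is then steep.

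\emph{Step 4: The first steep arc.} Let $j$ be the first index for which $w_j$ is steep.

If $j=0$, then $\alpha$ lies in the domain $I$ of a steep arc of a root. As $r_0^k=A^{-2}$, this arc has oscillation at most $CA^{-2}(\meas I+1)$. Subtracting a constant and applying Lemma~\ref{lem:sub} with $\delta=\kappa/2$, we get $\meas I\le C\sqrt{\meas I+1}$. Hence $\meas I\le C$, and these intervals contribute at most $C$ per root.

If $j\ge1$, then $Q:=Q_j$ is marked and has the parent $Q':=Q_{j-1}$. By \eqref{eq:chain}, $\alpha$ lies in the set $U_Q$ of parameters at which a steep arc of $Q$ and a mild arc of $Q'$ differ by at most $2C_*r_{Q'}^k$. Since $\nu(Q')=\nu(Q)-1$, Lemma~\ref{lem:sub} applies to each such difference with
\[
 \delta=c_Q-c_{Q'}=\frac{\kappa}{(\nu(Q)+1)(\nu(Q)+2)} .
\]
It yields $\meas U_Q\le CA(\nu(Q)+2)r_Q^{k/2}$. By \eqref{eq:pack}, these sets also contribute at most $C$ per root. The assertion now follows from \eqref{eq:roots}.
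\end{proof}

\section{Finite Termination of the Penalty Approach}\label{sec:main}

We now return to \ref{Pen} and state the main result. Only $X$ is required to be semialgebraic in it, not $f$ or $g$.

\begin{thm}\label{thm:main}
Consider the quadratic case with $n\ge2$ and $f,g\in C^k$, where $k$ is an integer. Let $K\subseteq S$ be compact, with SP-GMFCQ holding on $K$. Assume that
\begin{itemize}
\item[(a)] $X=\RR^{m_1}_{\le0}\times\{0\}^{m_2}$ and $k\ge2n-2$, or
\item[(b)] $X$ is closed and semialgebraic, and $k\ge2n-1$.
\end{itemize}
Then there is a constant $C$ such that
\[
 \meas\big(E(K)\cap[A,2A]\big)\le CA^{(2n-4)/k}\quad\text{for all } A\ge1 .
\]
\end{thm}

\begin{proof}
We may assume that $A$ is large. By compactness, it suffices to consider spurious minima $x\in K$ in a small ball around a fixed $x^*\in K$. Put $I:=I_0(x^*)$. For such a minimum, both
\[
 Z:=I_0(x)\quad\text{and}\quad J:=\{i:0<\alpha|x_i|<1\}\ne\emptyset
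\]
are subsets of $I$. There are finitely many choices for $Z$, $J$ and the signs of $x_J$. We fix one and reflect coordinates so that $x_J>0$. For $x'$ near $x$ with $x'_Z=0$, the function
\begin{equation}\label{eq:major}
 f(x')-\tfrac12\norm{e-\alpha x'_J}^2
\end{equation}
majorizes $\Phi_\alpha(x')+\frac12|Z|$, with equality at $x$. Hence $x$ is a local minimum of \eqref{eq:major} on $S\cap\{x'_Z=0\}$. Lemma~\ref{lem:mult} shows that $x_J$ satisfies (M.2). Below, we enlarge $M$ when necessary, and we give $G$ compact support by a cutoff outside the region under consideration.

(a): Here SP-GMFCQ is the Mangasarian--Fromovitz condition with respect to the variables outside $I$. In particular, the equations can be solved near $x^*$ for $m_2$ of these variables. They thus define a $C^k$ manifold that has $x_I$ among its local coordinates. Along a coordinate $x_i$, $i\in J$, the second derivative of \eqref{eq:major} is at most $C-\alpha^2<0$. The set $T$ of inequalities active at $x$ is therefore nonempty. We fix $T$ as well and note that its members are active at $x^*$.

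The Mangasarian--Fromovitz condition provides a tangent direction at $x^*$ that leaves $x_I$ unchanged and in which all $g_j$, $j\in T$, have negative derivative. Choose coordinates $(v,t)$ on the manifold such that $t\in\RR$ corresponds to this direction and $v$ includes $x_I$. By the implicit function theorem, the inequalities in $T$ become $t\ge\gamma_j(v)$ with $\gamma_j\in C^k$. Set $x_Z=0$, and let $u\in\RR^N$ collect the remaining components of $v$. Then $N\le n-1$. With $f$ written in these coordinates, put
\[
 G_j(u):=f(u,\gamma_j(u)),\qquad j\in T .
\]
At the point $u$ representing $x$, all $G_j$ are equal to $f(x)$. For $u'$ near $u$, the point $(u',\max_{j\in T}\gamma_j(u'))$ is feasible and close to $x$, and its $f$-value is at most $\max_{j\in T}G_j(u')$. Thus (M.1) holds with $\theta=\max$, and (M.3) is the associated first-order condition. We are in the minimax case with $D\le n-1$, and Proposition~\ref{prop:model} gives the estimate.

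(b): Set $x_Z=0$, and let $u$ collect the remaining $N\le n$ variables. Take $G=(f,g)$ and $\theta(z_0,z)=z_0+\delta_X(z)$. Then (M.1) holds, and (M.3) follows from Lemma~\ref{lem:mult}. It remains to split the spurious minima into finitely many classes that fall under the graph case.

Since \eqref{eq:major} is strictly concave in $x_i$, $i\in J$, the point $g(x)$ is a boundary point of $X$. Let $X_0$ be the intersection of the boundary of $X$ with a small ball around $g(x^*)$. Every $z\in X_0$ has a unit normal $\zeta\in N_X(z)$, see \cite[Ex.~6.19]{RW}. By SP-GMFCQ and the closedness of the graph of $N_X$, the ball can be chosen so that all these normals satisfy
\begin{equation}\label{eq:transv}
 \big|[g'(x^*)^T\zeta]_l\big|\ge c\quad\text{for some } l\notin I,
\end{equation}
with a fixed $c>0$.

Let $\varepsilon>0$. Cover $X_0$ by finitely many semialgebraic subsets $W$, each associated with one of these normals $\zeta_W$, such that every point of $W$ has a unit normal within $\varepsilon$ of $\zeta_W$. Refine this cover according to (S.3). By (S.2) for $\delta_X$, the velocity of a semialgebraic path in $W$ is almost everywhere orthogonal to all normals. Integration along the paths from (S.3) gives
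\[
 |\zeta_W^T(z-z')|\le C_m\varepsilon\norm{z-z'}\quad\text{for all } z,z'\in W .
\]
Put $a:=g'(x^*)^T\zeta_W$. Choose first $\varepsilon$ and then the ball around $x^*$ sufficiently small. Linearization of $g$ then shows that $|a^T(x-x')|\le\frac c2\norm{x-x'}$ for all $x,x'\in g^{-1}(W)$ in this ball. Take $l$ from \eqref{eq:transv}, and let a hat denote deletion of the $l$-th component. We obtain
\[
 \tfrac c2|x_l-x_l'|\le\big(\norm a+\tfrac c2\big)\norm{\hat x-\hat x'} .
\]
Since $l\notin J\cup Z$, the spurious minima with $g(x)\in W$ fall under the graph case with $D\le n-1$. Proposition~\ref{prop:model} completes the proof.
\end{proof}

Part (b) includes second-order cone, semidefinite and disjunctive constraints. The Huber-type function from \cite[Ex.~2.8 (c)]{KW25} behaves differently. If its smoothing region stays away from the origin, it is affine near zero, and no additional smoothness of the data is needed.

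\begin{thm}\label{thm:huber}
Let $f,g\in C^1$, let $X$ be closed, and let each $p_i$ be affine on $[0,\bar y]$ for some $\bar y>0$. Then $E(K)\cap(\bar\alpha,\infty)$ is at most countable for some $\bar\alpha>0$.
\end{thm}

\begin{proof}
Take $\bar\alpha:=\max\{M,M/\bar y\}$ with $M$ from Lemma~\ref{lem:mult}. Let $(x,y)$ be a spurious minimum for some $\alpha>\bar\alpha$, and choose $i$ with $|x_i|y_i>0$. Then $0<y_i<\bar y$. On $[0,\bar y]$, the objective is an affine function of $y_i$ with an interior local minimum, so it is constant.

Choose a closed ball $B$ with rational center and radius that contains $(x,y)$ in its interior and on whose feasible part $(x,y)$ is optimal. The optimal value on this part is a finite concave function of the penalty parameter. For small $|t|$, the point $(x,y+te_i)$ is also optimal, so $|x|^Ty+t|x_i|$ is a supergradient of this function at $\alpha$. The function is therefore not differentiable at $\alpha$. There are countably many balls, and each gives at most countably many such points.
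\end{proof}

\begin{cor}\label{cor:term}
Let SP-GMFCQ hold on $S$, and let the data be as in Theorem~\ref{thm:main} or Theorem~\ref{thm:huber}. Fix a sequence $1\le\tau_j\to\infty$. Then almost every $a>0$ has the following property. If $(x^j,y^j)$ is a local minimum of \ref{Pen} with $\alpha=\tau_ja$ for each $j$, and if $\{x^j\}$ is bounded, then $|x^j|^Ty^j=0$ for some $j$. This $x^j$ is a local minimum of \eqref{SPO}. If $\tau_j=\tau^j$ with $\tau>1$, the conclusion holds for all large $j$.
\end{cor}

\begin{proof}
Since $S$ is exhausted by its intersections with closed balls of integer radius, we may fix $K$. We may also restrict $a$ to an interval $[a_0,2a_0]$. In the setting of Theorem~\ref{thm:main}, we have, for large $j$,
\[
 \meas\{a\in[a_0,2a_0]:\tau_ja\in E(K)\}\le C\tau_j^{-1+(2n-4)/k}.
\]
In the setting of Theorem~\ref{thm:huber}, this measure is eventually zero. In both settings it tends to zero, which proves the first claim. For $\tau_j=\tau^j$ it is summable, and the Borel--Cantelli lemma proves the second.
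\end{proof}

\section{Counterexamples}\label{sec:ex}

\subsection{Problem Formulation}

Let $n\ge2$, $d:=n-2$ and $p_i(t)=\frac12(1-t)^2$. Write $x=(x_1,z,x_n)$ with $z\in\RR^d$. For a $C^1$ function $H$, we consider \eqref{SPO} with objective and constraints
\begin{equation}\label{eq:example}
 f(x)=x_n-x_1,\qquad 1+H(x_1,z)-x_n\le0,\qquad 1-H(x_1,z)-x_n\le0 .
\end{equation}
Every feasible point has $x_n\ge1$, and both constraints have derivative $-1$ in $x_n$. Hence SP-GMFCQ holds on all of $S$.

A point $(t,z)$ with $t>0$ and $z\ge e$ is a \emph{notch of slope} $\ell\in(0,1]$ if $H$ is independent of $z$ near this point, $H(t,z)=0$ and $|\partial_1H(t,z)|=\ell$. We call $t$ its \emph{position}. Finally, we put $t_\alpha:=\alpha^{-1}-\alpha^{-2}$, which is decreasing for $\alpha>2$.

\begin{lem}\label{lem:notch}
Let $(t,z)$ be a notch of slope $\ell$. If $\alpha>2$ and $\alpha^2|t-t_\alpha|<\ell$, then $(t,z,1)$ is a spurious minimum of $\Phi_\alpha$ on $S$.
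\end{lem}

\begin{proof}
The assumptions imply $0<\alpha t<1$. For feasible $x'$ near $(t,z,1)$, we have
\[
 \Phi_\alpha(x')\ge1+|H(x_1',z)|-x_1'-\tfrac12(1-\alpha x_1')^2,
\]
with equality at $(t,z,1)$. At $x_1'=t$, the derivative of the last two terms is $\alpha^2(t_\alpha-t)$. Its absolute value is less than $\ell$, so the right-hand side has a local minimum there.
\end{proof}

To produce many notches, we use a finite version of the staircase behind Whitney's example \cite{Whitney}.

\begin{lem}\label{lem:stair}
Let $k\ge d\ge1$ and $q\ge1$ be integers, and put $\gamma:=(q+1)k-qd$. For each $L\ge1$, there is a $C^\infty$ function $\psi_L$, supported in $(0,1)^d$, that takes each value $i2^{-qdL}$, $i=0,\dots,2^{qdL}-1$, on a nonempty open subset of $(0,1)^d$. Its derivatives of order $j\le k$ are bounded by $CL2^{\gamma jL/k}$, with $C$ independent of $L$.
\end{lem}

\begin{proof}
Divide $[0,1]^d$ into $2^{qd}$ equal cubes, and let $R_0,R_1,\dots$ be the concentric closed cubes of side $2^{-q-1}$. Let $\Lambda_i$ be the homothety with positive ratio that maps $R_i$ onto $[0,1]^d$. Choose a smooth $\psi_1$, supported in $(0,1)^d$, with $\psi_1=i2^{-qd}$ on $R_i$, and define
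\[
 \psi_{L+1}:=\psi_1+2^{-qd}\sum_i\psi_L\circ\Lambda_i .
\]
The statement on the values follows by induction. The terms of the sum have disjoint supports, so the supremum $m_L$ of the derivatives of order $j$ satisfies $m_{L+1}\le m_1+2^{(q+1)j-qd}m_L$. Since $(q+1)j-qd\le\gamma j/k$ and $\gamma>0$, the bound follows.
\end{proof}

\subsection{Sharpness of the Results}

\begin{thm}\label{thm:sharp}
For each of the following statements, there are a function $H$ and a compact set $K\subseteq S$ for which \eqref{eq:example} has the stated property.
\begin{itemize}
\item[(i)] Given $n\ge2$: $H\in C^{2n-3}$, and $E(K)$ contains all sufficiently large $\alpha$.
\item[(ii)] Given $n\ge3$, $k\ge2n-2$ and $\varepsilon>0$: $H\in C^k$, and $\meas(E(K)\cap[A,2A])\ge A^{(2n-4)/k-\varepsilon}$ for arbitrarily large $A$.
\item[(iii)] Given $n\ge2$ and a strictly increasing sequence $2<\alpha_j\to\infty$: $H\in C^\infty$, and $\alpha_j\in E(K)$ for all $j$.
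\end{itemize}
\end{thm}

\begin{proof}
In each construction, the notches that we use form a bounded set, and $K$ is the intersection of $S$ with a large closed ball.

(i): For $n=2$, take $H(x_1)=x_1^5\sin(x_1^{-3})$ with $H(0)=0$, which is $C^1$. Its small positive zeros $t$ are notches of slope $3t$, and the gaps between them are $O(t^4)$. The zero nearest to $t_\alpha$ thus satisfies $\alpha^2|t-t_\alpha|=O(t^2)$, and Lemma~\ref{lem:notch} applies for all large $\alpha$.

Now let $d\ge1$ and $k:=2d+1=2n-3$. Put $\sigma:=(k+4)d+4$ and $q:=2\sigma-k-4$. These choices give
\begin{equation}\label{eq:exponents}
 qd=(k-2)\sigma+4,\qquad\gamma=k\sigma .
\end{equation}
Let $\beta$ be a smooth function that is supported in $(-1,2)^{d+1}$ and equals one near $[0,1]^{d+1}$. For $L\ge2$, put
\[
 \delta:=2^{-\sigma L},\qquad\ell:=2^{-L}\delta^{k-1},
\]
and divide $[2^{-L-1},2^{-L})$ into intervals $[a,a+\delta)$. For each of them, define
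\[
 H_a(x_1,z):=\ell\delta\,\beta(s,z-z_a)\big(s-\psi_L(z-z_a)\big),\qquad s:=\frac{x_1-a}{\delta}.
\]
Here $z_a:=3c_ae$, where $c_a\in\{1,\dots,6\}$ encodes $a/\delta$ modulo $3$ and $L$ modulo $2$. Pieces with different $c_a$ have disjoint supports in $z$. Distinct pieces with the same $c_a$ have disjoint intervals $(a-\delta,a+2\delta)$. Hence all supports are disjoint.

By Lemma~\ref{lem:stair} and \eqref{eq:exponents}, the derivatives of $\psi_L$ of order $j\le k$ are bounded by $CL\delta^{-j}$. The sum of all pieces of level $L$ therefore has $C^k$ norm at most $CL\ell\delta^{1-k}=CL2^{-L}$. Thus $H:=\sum_aH_a$ belongs to $C^k$.

At level $L$, there are notches of slope $\ell$ whose positions run through $[2^{-L-1},2^{-L})$, starting at the left endpoint, with step $\delta2^{-qdL}=2^{-3L}\ell$. Given $\alpha>2$, choose $L\ge2$ with $t_\alpha\in[2^{-L-1},2^{-L})$. Then $\alpha<2^{L+1}$, and one of these notches satisfies
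\[
 \alpha^2|t-t_\alpha|<2^{2L+2}\,2^{-3L}\ell\le\ell .
\]
Lemma~\ref{lem:notch} gives $\alpha\in E(K)$.

(ii): Fix $q\ge1$, and put $\mu:=\frac12((q+2)k+1)$ and $A_L:=2^{\mu L}$. The cubes $e+(2^{-L},2^{1-L})^d$ are pairwise disjoint. Let $\Gamma_L$ be the homothety with positive ratio that maps the $L$-th cube onto $(-1,2)^d$. Let $\beta$ now be smooth, supported in $(-1,2)^d$ and equal to one on $[0,1]^d$. Define
\[
 H(x_1,z):=x_1-\sum_{L\ge1}\beta(\Gamma_Lz)\big(t_{A_L}-A_L^{-2}2^{qdL}\psi_L(\Gamma_Lz)\big).
\]
Since $\mu\ge k+1$ and $qd+\gamma-2\mu=-k-1$, the $L$-th term has $C^k$ norm at most
\[
 C2^{kL}\big(2^{-\mu L}+L2^{(qd+\gamma-2\mu)L}\big)\le CL2^{-L}.
\]
Hence $H\in C^k$. With $A=A_L$ and $L$ large, there are notches of slope one at the positions $t_A-iA^{-2}$, $0\le i<2^{qdL}$.

On $[A,2A]$, the map $\alpha\mapsto t_\alpha$ has Lipschitz constant $A^{-2}$. Since $2^{qdL}=o(A)$, its image contains $[t_A-2^{qdL}A^{-2},t_A]$ for large $L$. By Lemma~\ref{lem:notch}, we have $\alpha\in E(K)$ whenever $t_\alpha$ is at distance less than $1/(4A^2)$ from one of these positions. Consequently,
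\[
 \meas\big(E(K)\cap[A,2A]\big)\ge\tfrac14\,2^{qdL}=\tfrac14A^{qd/\mu}.
\]
As $qd/\mu\to2d/k$ for $q\to\infty$, it suffices to take $q$ large.

(iii): Choose smooth functions $\beta_j$ on $\RR$ with disjoint compact supports and $\beta_j=1$ near $t_{\alpha_j}$. Put $H:=\sum_j\ell_j\beta_j(x_1)(x_1-t_{\alpha_j})$, where $\ell_j\in(0,1]$ is so small that the $j$-th term has $C^j$ norm at most $2^{-j}$. Then $H\in C^\infty$, and Lemma~\ref{lem:notch} applies to the notch $(t_{\alpha_j},e)$ and the parameter $\alpha_j$.
\end{proof}

\section{Final Remarks}\label{sec:final}

For quadratic auxiliary functions and equality and inequality constraints in $n\ge2$ variables, $2n-2$ is the least integer order of smoothness that guarantees, under SP-GMFCQ, finite termination of all bounded runs for almost every initial penalty parameter. The only change to the method is a random choice of this parameter. The problem itself is not perturbed.

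Two questions remain open. For a general semialgebraic set $X$, we have shown that $2n-1$ derivatives suffice and that $2n-3$ do not, but we have not decided the case $2n-2$. Furthermore, Step~3 of the proof of Proposition~\ref{prop:model} uses local minimality. We do not know whether Theorem~\ref{thm:main} extends, with the same smoothness, to points that satisfy only second-order necessary conditions.

\end{document}
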